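# A Sharp Ceiling for Binary and Ternary Quantization of a ReLU + RMSNorm Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the first layer of a Gaussian ReLU + RMSNorm block to its signs leaves a squared cosine of $2/\pi$ with the original pre-activation and $0.681$ with the original output (Dong Lei, 2026). We determine how far the second number can be raised. No binary first layer exceeds $\Lambda_2\approx0.883$, and no ternary one exceeds $\Lambda_3\approx0.928$. These bounds hold after normalization, for all quantized matrices and all row scales at once, with no norm or conditioning assumption. Both constants are sharp. A one-pass algorithm comes within $O(\alpha\log(1/\alpha))$ of them, where $\alpha$ is the ratio of output width to hidden width, and it changes only an $O(\sqrt\alpha)$ fraction of the rounded entries. Changing entries is necessary: the sharp ceiling for binary quantizers that preserve every sign is $0.696$.

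## 1 Introduction

### 1.1 Problem Statement

Dong Lei (2026) studies the block $x\mapsto\operatorname{RMSNorm}(W_2\operatorname{ReLU}(W_1x))$ with Gaussian weights, and replaces $W_1$ by $\operatorname{diag}(s)\operatorname{sign}(W_1)$. That paper computes the resulting error and finds that ReLU barely alters its radial fraction. It attributes the tolerance of low-bit weights to the preservation of signs. Error compensation is left open (its problem O6).

Rounding is only one choice of quantized matrix. We ask for the best one. How well can $\operatorname{diag}(s)T$ stand in for $W_1$, when the binary or ternary matrix $T$ and the scales $s$ may depend on the whole block?

Normalization makes the upper bound on alignment the harder half. RMSNorm grants a separate gain for every input. The output norm of a quantized block need not concentrate: rows can be nearly parallel, scales can differ by any factor, and large terms can cancel. A lower bound on mean-square error before normalization therefore does not bound the error after it.

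### 1.2 Contributions

1. **A ceiling for every quantizer.** The alignment is at most an explicit constant $\Lambda_q$, for every aspect ratio (Theorem 1). This remains true with added biases and a full-precision affine skip path, and with the skip path it is attained at every aspect ratio.

2. **A lower ceiling for the rounded pattern.** Optimizing the row scales alone gains less than $0.015$ (Theorem 2).

3. **A matching algorithm.** Without biases or a skip path, both ceilings are approached as the hidden layer becomes wide relative to the output (Theorem 3).

| Squared cosine after RMSNorm | Binary | Ternary |
|---|---|---|
| Rounding | 0.681 | 0.827 |
| Rounded pattern, best scales (sharp ceiling) | 0.696 | 0.831 |
| Best pattern and scales (sharp ceiling) | **0.883** | **0.928** |

### 1.3 Related Work

**Scalar quantization.** The constant $2/\pi$ goes back to Bussgang (1952), and the optimal three-level quantizer to Max (1960). The model and the binary rounding entry above come from Dong Lei (2026). In the notation of Section 8.4 there, that entry is $2\pi S^2$.

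**Error feedback.** GPTQ (Frantar et al., 2023) and greedy path following (Lybrand and Saab, 2021) compensate rounding errors along a row. Compensation across rows appears in model-preserving rounding (Tseng et al., 2025) and one-bit precoding (Jacobsson et al., 2017). Our algorithm is a damped, transposed form of path following. What is new is its schedule and the proof of its optimality through ReLU and RMSNorm.

**Limits of compression.** Recent optimality results and lower bounds concern linear layers or layerwise calibration error (WaterSIC, 2026; arXiv:2612.31837). Guo (2026) gives ReLU examples in which compensating inherited error fails. Akhtiamov et al. (2025) study one-bit random features with a trained readout. Amani et al. (2022) use Hermite expansions to analyze width reduction. We know of no earlier sharp optimum over all quantized matrices for a normalized nonlinear block.

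**Techniques.** The conditioning in Lemma 2 is in the spirit of correlation rounding (Raghavendra and Tan, 2012). Appendix A uses the standard box inequality of additive combinatorics.

### 1.4 Paper Organization

Section 2 fixes the model. Sections 3–5 supply three ingredients, concerning a single neuron, a ternary matrix, and normalization. Section 6 proves the ceilings, and Section 7 gives the algorithm. Sections 8–9 discuss scope and open problems. Appendices A and B prove Proposition 1 and Theorem 3.

## 2 Preliminaries and Notation

### 2.1 Notation

| Symbol | Meaning |
|---|---|
| $\sigma$ | ReLU, applied entrywise |
| $\lvert u\rvert$, $\hat u$ | Euclidean norm and direction of a vector |
| $\lVert\cdot\rVert$ | Operator norm of a matrix, Gaussian $L^2$ norm of a function |
| $P_F$, $P_F^\perp$ | Projections onto a subspace and its complement |
| $w_i$, $t_i$, $v_i$ | Rows of $W_1$, rows of $T$, columns of $W_2$ |
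| $Z$ | A standard normal variable |
| w.h.p. | With probability $1-o(1)$ as $n\to\infty$ |

Positive constants $c,C$ may change from line to line. The cosine with a zero vector is defined to be zero.

### 2.2 Quantized Blocks

Let $\mathcal A_2=\{-1,1\}$ and $\mathcal A_3=\{-1,0,1\}$. The original output is $y(x)=W_2\sigma(W_1x)$. A **plain block** is
$$f(x)=W_2\,\sigma(\operatorname{diag}(s)Tx),\qquad T\in\mathcal A_q^{m\times n},\quad s\in[0,\infty)^m.$$
An **extended block** is $f(x)=f_0+Bx+W_2\sigma(\operatorname{diag}(s)Tx+\beta)$, with arbitrary real $f_0,B,\beta$. For nonzero outputs, the relative squared error after RMSNorm is $2-2\cos(y,f)$.

The mean-square optimal $q$-point quantizer of $Z$ is unique, and hence symmetric (Fleischer, 1964). It is a multiple of $Q=\operatorname{sign}$ for $q=2$. For $q=3$ it is a multiple of $Q(t)=\operatorname{sign}(t)\mathbf 1\{|t|>t_*\}$, with $t_*\approx0.612$ (Max, 1960). Put $p_q=\mathbb EQ(Z)^2>1/2$ and $\rho_q=\mathbb E[ZQ(Z)]/\sqrt{p_q}$. Then
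$$\inf_{\#\mathcal B\le q}\mathbb E\operatorname{dist}(Z,\mathcal B)^2=1-\rho_q^2,\qquad \rho_2^2=2/\pi,\qquad\rho_3^2\approx0.8098.\tag{1}$$
The **rounded pattern** is $T^0=Q(\sqrt n\,W_1)$.

### 2.3 Assumptions

- **(A1)** $W_1\in\mathbb R^{m\times n}$ and $W_2\in\mathbb R^{d\times m}$ are independent, with i.i.d. $N(0,1/n)$ and $N(0,1/m)$ entries.
- **(A2)** $m/n\to\gamma\in(0,\infty)$ and $d/m\to\alpha\in(0,\infty)$.
- **(A3)** $x\sim N(0,I_n)$ is independent of the weights. For plain blocks, homogeneity makes this equivalent to a uniform input on the sphere.

The following hold w.h.p. over the weights.

- **(G1)** $\|W_1\|,\|W_2\|\le C$, all $|w_i|$ equal $1+o(1)$, and $\max_{i,j}|\langle v_i,v_j\rangle-\frac dm\delta_{ij}|\le C\sqrt{\log n/n}$.
- **(G2)** $|W_2a|\ge c|a|$ whenever $a$ has at most $n/\log^2n$ nonzero entries.
- **(G3)** $\mathbb E_x|W_2a(x)|^2=(1+o(1))\frac dm\mathbb E_x|a(x)|^2$ for any given square-integrable $a$ independent of $W_2$. In particular, $\mathbb E_x|y|^2=(1+o(1))d/2$.

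The first two follow from Gaussian tail bounds and union bounds (Vershynin, 2018). In (G3), the left side is a sum of $d$ i.i.d. nonnegative Gaussian quadratic forms. Each has variance at most twice its squared mean, so Chebyshev's inequality applies.

### 2.4 Gaussian Tools

**Fact 1 (Hermite expansion).** For unit vectors $g,\tilde g$ and functions $\phi,\tilde\phi$ with orthonormal Hermite coefficients $\phi_k,\tilde\phi_k$,
$$\mathbb E\,\phi(g\cdot x)\tilde\phi(\tilde g\cdot x)=\sum_k\phi_k\tilde\phi_k\langle g,\tilde g\rangle^k.$$
If $\phi_0=\phi_1=0$, its absolute value is at most $\|\phi\|\|\tilde\phi\|\langle g,\tilde g\rangle^2$.

**Fact 2 (Poincaré inequality and concentration).** Let $R,\tilde R:\mathbb R^n\to\mathbb R^d$ have mean zero and Lipschitz constants $K,\tilde K$. For every subspace $F$,
$$\Pr\big[|P_FR|>K(\sqrt{\dim F}+t)\big]\le e^{-t^2/2},\qquad\operatorname{Var}\langle R,\tilde R\rangle\le4dK^2\tilde K^2.$$

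**Fact 3 (Variance of a sum).** Let $G$ have unit rows $g_i$, and let $x^1,\dots,x^l$ be independent standard Gaussian vectors. If $Y_i$ is a function of $(g_i\cdot x^1,\dots,g_i\cdot x^l)$, then $\operatorname{Var}\sum_iY_i\le\|G\|^2\sum_i\operatorname{Var}Y_i$.

Fact 3 follows by Hermite expansion. By Schur's inequality, every positive entrywise integer power of $GG^\top$ has norm at most $\|G\|^2$.

## 3 The Nonlinear Part of a ReLU Neuron

Let $\psi_b$ be $\sigma(\cdot-b)$ minus its Gaussian $L^2$ projection onto affine functions. A neuron splits into three orthogonal parts:
$$\sigma(u\cdot x)=\frac{|u|}{\sqrt{2\pi}}+\frac{u\cdot x}2+|u|\,\psi_0(\hat u\cdot x).\tag{2}$$
Their shares of its energy are $1/\pi$, $1/2$ and $N(1)=1/2-1/\pi$, where
$$N(\rho)=\frac1\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\Big).$$
The function $N$ is even, convex and Lipschitz on $[-1,1]$.

**Lemma 1 (A bias does not help).** Let $Z,Z'$ be jointly standard normal with correlation $\rho$, and put $H_b=\mathbb E\,\psi_0(Z)\psi_b(Z')$. Then $H_0=N(\rho)/2$, and
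$$\frac{H_b^2}{\|\psi_b\|^2}\le\frac{N(\rho)^2}{2N(1)},\qquad\frac{|H_b|}{\|\psi_b\|^2}\le C(1+b^2)^{3/2}.$$

*Proof.* By Price's theorem (1958), the second derivative in $\rho$ of $\mathbb E\,\sigma(Z-a)\sigma(Z'-b)$ is the joint density at $(a,b)$. Removing the affine parts removes the terms of degree zero and one in $\rho$. Hence
$$H_b=\int_0^{|\rho|}\frac{(|\rho|-r)\,e^{-b^2/(2(1-r^2))}}{2\pi\sqrt{1-r^2}}\,dr,\qquad\|\psi_b\|^2=\int_0^1\frac{(1-r)\,e^{-b^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.$$
These give $H_0=N(\rho)/2$, $0\le H_b\le e^{-b^2/2}N(\rho)/2$ and $\|\psi_b\|^2\ge e^{-b^2}N(1)/2$. The first inequality follows. Restricting the second integral to $1-r\le(1+b^2)^{-1}$ gives $\|\psi_b\|^2\ge ce^{-b^2/2}(1+b^2)^{-3/2}$, which proves the second. ∎

By (2), (G3) and concentration, rounding with equal scales has limiting cosine $1/\pi+\rho_q/2+N(\rho_q)$. Its square is the first row of the table.

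## 4 Geometry of Ternary Matrices

Every ternary matrix becomes well conditioned after a small subspace is removed, even when the remaining rows are renormalized.

**Lemma 2 (Conditioning).** For large $n$ and every $T\in\{-1,0,1\}^{m\times n}$, there are subspaces $V_0\subseteq V$ with these properties.

1. $V_0$ is spanned by rows of $T$, and $\dim V\le n/\log^2n$.
2. For $t_i\notin V_0$, the directions $g_i^0$ of $P_{V_0}^\perp t_i$ and $g_i$ of $P_V^\perp t_i$ are defined, and $|g_i-g_i^0|\le2/\log^2n$.
3. The matrix with rows $g_i$ has norm at most $2\log^4n$.

*Proof.* **Step 1.** Put $\Gamma=\log^4n$. Start from $V_0=\{0\}$, and let $\delta_i$ be the current distance from $t_i$ to $V_0$. Repeat the following while possible.

- (a) If some row has $0<\delta_j<n^{-1/2}$, add it to $V_0$.
- (b) Otherwise, if some row with $\delta_j>0$ has $\sum_{i:\delta_i>0}\langle g_i^0,g_j^0\rangle^2>\Gamma$, add it to $V_0$.

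**Step 2.** The potential $\sum_i\log(\delta_i^2+1/n)$ never increases, and its range has length at most $3m\log n$. Move (b) multiplies $\delta_i^2$ by $1-\langle g_i^0,g_j^0\rangle^2$. Before that move, every nonzero $\delta_i^2$ is at least $1/n$. The move therefore lowers the potential by at least $\Gamma/2$, so it occurs at most $6m/\log^3n$ times.

The Gram determinant of the added rows is a positive integer. It is also the product of the values $\delta_j^2$ at the times of addition. These are below $1/n$ for (a) and at most $n$ for (b). Thus (a) occurs no more often than (b).

**Step 3.** At termination, $\Sigma=\sum_ig_i^0g_i^{0\top}$ satisfies $g_i^{0\top}\Sigma g_i^0\le\Gamma$ for every remaining row. Let $V_1\perp V_0$ be spanned by its eigenvectors with eigenvalue above $\Gamma^2$. Then $\dim V_1\le m/\Gamma^2$ and $|P_{V_1}g_i^0|^2\le1/\Gamma$. With $V=V_0\oplus V_1$, we get $\|\sum_ig_ig_i^\top\|\le\Gamma^2/(1-1/\Gamma)$. All three claims follow. ∎

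Removing the subspace cannot improve the alignment of many rows.

**Lemma 3 (Row alignment).** Fix $\varepsilon>0$. W.h.p., for every subspace $V_0$ spanned by at most $r=\lfloor n/\log^2n\rfloor$ ternary vectors, all but $\varepsilon m$ indices $i$ satisfy
$$\langle\hat w_i,g\rangle^2\le\rho_q^2+\varepsilon\quad\text{for all unit }g\in\mathcal C:=\{st+e:\ s\in\mathbb R,\ t\in\mathcal A_q^n,\ e\in V_0\}.$$

*Proof.* **Step 1.** Fix $V_0$ and let $z\sim N(0,I_n)$. Then
$$\operatorname{dist}(z,\mathcal C)^2=\inf_{s,e}\sum_j\Delta_j^2,\qquad\Delta_j=\operatorname{dist}(z_j,e_j+s\mathcal A_q).$$
The indicators $\mathbf 1\{\Delta_j>u\}$ are determined by the signs of $2qn$ affine functions of $(s,e,u)$. So they form at most $(Cn)^{r+2}$ patterns. Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\sup_{s,e,u}\Big|\frac1n\sum_j\big(\mathbf 1\{\Delta_j>u\}-\Pr[\Delta_j>u]\big)\Big|\le C\sqrt{\frac{r\log n}n}\to0.\tag{3}$$

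**Step 2.** As $U\to\infty$, we have $\mathbb E\min(\Delta_j^2,U^2)\ge1-\rho_q^2-o(1)$, uniformly in $s,e$. Indeed, if $e_j+s\mathcal A_q$ meets $[-U/2,U/2]$, truncation costs at most $4\mathbb E[Z^2;|Z|>U/2]$, and (1) applies. Otherwise $\Delta_j\ge U/4$ whenever $|z_j|\le U/4$.

Integrate the indicators in (3) against $2u\,du$ on $[0,U]$, and then let $U$ grow. This gives $\operatorname{dist}(z,\mathcal C)^2/n\ge1-\rho_q^2-o_P(1)$, uniformly in $V_0$.

**Step 3.** Both $\operatorname{dist}(z,\mathcal C)$ and $|z|$ are 1-Lipschitz. So each row violates the conclusion with probability at most $e^{-c(\varepsilon)n}$, independently of the other rows. There are at most $3^{nr}$ subspaces. The total failure probability is at most $3^{nr}2^me^{-c(\varepsilon)\varepsilon mn}\to0$. ∎

## 5 What RMSNorm Cannot Absorb

The next result turns orthogonality on average into orthogonality at a typical input. The coefficients are unrestricted.

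**Proposition 1 (Pointwise orthogonality).** Assume (G1) and (G2), and let $L$ be a fixed power of $\log n$. Let $J\subseteq[m]$, let $G$ have unit rows $(g_i)_{i\in J}$ with $\|G\|\le L$, and let $0\le b_i\le\log n$. Suppose $\chi:\mathbb R^n\to\mathbb R^d$ has mean zero, is $L$-Lipschitz, and satisfies
$$\big|\mathbb E\,\langle\chi,v_i\rangle\,\sigma(g_i\cdot x-b_i)\big|\le L/\sqrt n\qquad(i\in J).\tag{4}$$
Let
$$f(x)=f_0+Bx+\sum_{i\in J}\ell_iv_i\,\sigma(g_i\cdot x-b_i),\tag{5}$$
where either $B=0$ or $\mathbb E\chi x^\top=0$. Then $|\langle\chi,f\rangle|\le n^{0.49}|f|$ w.h.p. over $x$, uniformly in all these data.

**Proof sketch.** Separate the neurons with the largest coefficients, choosing the cut so that few of them are active at a typical input. They span a small, input-dependent subspace to which $\chi$ is almost orthogonal. The other neurons form a Lipschitz function. A mixed second difference, together with (G2), shows that $|f|$ is much larger than that Lipschitz constant. Appendix A gives the complete proof.

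**Corollary 1.** Under these hypotheses and (G3), w.h.p. over $x$,
$$\cos^2(y,f)\le\frac2d\,\mathbb E|y-\chi|^2+o(1).$$

*Proof.* Proposition 1 gives $|\langle y,f\rangle|\le(|y-\chi|+n^{0.49})|f|$. The functions $|y|$ and $|y-\chi|$ are $O(L)$-Lipschitz. So w.h.p. they lie within $o(\sqrt n)$ of their $L^2$ norms. ∎

## 6 Core Result: The Ceiling

### 6.1 Theorem Statements

Define
$$\boxed{\Lambda_q=\frac1\pi+\frac12+\frac{N(\rho_q)^2}{N(1)}}\qquad\text{and}\qquad\Lambda_q^{\rm fix}=\frac1\pi+\frac{(\rho_q/2+N(\rho_q))^2}{1-1/\pi}.$$

**Theorem 1 (All quantizers).** Assume (A1)–(A3), and let $q\in\{2,3\}$. For every $\delta>0$,
$$\sup_f\ \Pr_x\big[\cos^2(y,f)>\Lambda_q+\delta\big]\xrightarrow{P}0.$$
The supremum is over all extended blocks, and so includes all plain blocks. For every $\alpha$ and $\gamma$, some extended block has $\cos(y,f)\xrightarrow{P}\sqrt{\Lambda_q}$.

**Theorem 2 (The rounded pattern).** For plain blocks with $T=T^0$ and arbitrary scales, the same upper bound holds with $\Lambda_q^{\rm fix}$ in place of $\Lambda_q$.

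### 6.2 Proof of Theorem 1

Fix $\varepsilon>0$, and weights satisfying (G1)–(G3) and Lemma 3. Every estimate below is uniform in $f$.

**Step 1: Conditioning.** Apply Lemma 2 to $T$. Let $x'=P_V^\perp x+P_V\tilde x$, where $\tilde x$ is an independent copy of $x$. Then $x'$ is standard Gaussian and independent of $P_Vx$. Moreover,
$$\mathbb E|y(x)-y(x')|^2\le C\dim V=o(n).$$
So it suffices to bound $\cos^2(y(x'),f(x))$ conditionally on $P_Vx$.

Under this conditioning, neurons with $t_i\in V_0$ or $s_i=0$ are constant. Thus $f(x)$ has the form (5) as a function of $x'$, with the directions $g_i$ of Lemma 2 and real biases. The identity $\sigma(t)=t+\sigma(-t)$ lets us take every $b_i\ge0$, after changing the affine part and the signs of some $g_i$. W.h.p. all neurons with $b_i>\log n$ are inactive, so we delete them from $J$. From now on we write $x$ for $x'$.

**Step 2: The test function.** Put
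$$\xi_i=\psi_0(\hat w_i\cdot x)-\kappa_i\psi_{b_i}(g_i\cdot x),\qquad\chi=\sum_{i=1}^mv_i\xi_i.$$
For $i\in J$, choose $\kappa_i$ to make $\xi_i$ orthogonal to $\psi_{b_i}(g_i\cdot x)$. For $i\notin J$, omit the second term.

Lemma 1 gives $|\kappa_i|\le C\log^3n$. Since each $\psi_b$ is 1-Lipschitz, $\chi$ has a polylogarithmic Lipschitz constant. It is orthogonal to all affine functions.

In (4), the contribution of $\xi_i$ vanishes. By Fact 1 and (G1), the other contributions total at most
$$C\sqrt{\frac{\log n}n}\Big(\sum_j\langle\hat w_j,g_i\rangle^2+\sum_{j\in J}|\kappa_j|\langle g_j,g_i\rangle^2\Big)\le\frac{\operatorname{polylog}n}{\sqrt n}.$$
Hence Corollary 1 applies.

**Step 3: Its energy.** Let $e_i=2\mathbb E\xi_i^2=2\mathbb E[\xi_i\,\sigma(\hat w_i\cdot x)]$. The estimate of Step 2 also bounds the off-diagonal sums in $\mathbb E|\chi|^2$ and $\mathbb E\langle y,\chi\rangle$ by $\sqrt n\operatorname{polylog}n$. Therefore
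$$\frac2d\,\mathbb E|y-\chi|^2=1-\frac1m\sum_ie_i+o(1).$$
For $i\notin J$ we have $e_i=N(1)$. For $i\in J$, Lemma 1 gives $e_i\ge N(1)-N(\langle\hat w_i,g_i\rangle)^2/N(1)$. Each $g_i^0$ belongs to the cone $\mathcal C$ of Lemma 3, and $g_i=\pm g_i^0+o(1)$. It follows that
$$\frac1m\sum_ie_i\ge N(1)-\frac{N(\rho_q)^2}{N(1)}-C\varepsilon-o(1)=1-\Lambda_q-C\varepsilon-o(1).$$
Taking $\varepsilon$ small proves the bound.

**Step 4: Attainment.** Take $T=T^0$, scale every row to norm $N(\rho_q)/N(1)$, and let $f_0+Bx$ cancel the affine part of the error. The row correlations tend to $\rho_q$. By (2), Lemma 1 and (G3),
$$\mathbb E|y-f|^2=(1-\Lambda_q+o(1))\,d/2.$$
Both $|y-f|$ and $|y|$ concentrate. Finally,
$$|y-f|^2\le\eta|y|^2\ \text{ with }\eta<1\quad\Longrightarrow\quad\cos(y,f)\ge\sqrt{1-\eta}.\tag{6}$$
Together with the upper bound, this gives the limit. ∎

### 6.3 Proof of Theorem 2

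Let $g_i$ be the normalized rows of $T^0$. This matrix has i.i.d. bounded centered entries. So w.h.p. $\|G\|\le C$, and $\langle\hat w_i,g_i\rangle\to\rho_q$ uniformly in $i$. Every block under consideration has the form (5) with $B=0$ and $b_i=0$.

Write $\bar\sigma=\sigma-\mathbb E\sigma(Z)$. Put $\xi_i=\bar\sigma(\hat w_i\cdot x)-\kappa_i\bar\sigma(g_i\cdot x)$, where $|\kappa_i|\le1$ makes $\xi_i$ orthogonal to $\sigma(g_i\cdot x)$. Let $\chi=\sum_iv_i\xi_i$.

The $\xi_i$ depend only on $W_1$. Given $W_1$ and $v_i$, the quantity in (4) is therefore a centered Gaussian. By Fact 1, its variance is
$$\frac{|v_i|^2}m\sum_{j\ne i}\big(\mathbb E\,\xi_j\sigma(g_i\cdot x)\big)^2\le\frac Cn.$$
So w.h.p. (4) holds for all $i$. By (G3), (2) and Lemma 1, $\frac2d\mathbb E|y-\chi|^2\to\Lambda_q^{\rm fix}$. Corollary 1 completes the proof. ∎

## 7 Attaining the Ceiling with a Plain Block

### 7.1 The Algorithm

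A few changed entries can do the work of the skip path. Here and in Appendix B, $\alpha$ denotes $d/m$ itself. For a large absolute constant $C_0$, put
$$\lambda=\frac{N(\rho_q)}{N(1)},\qquad\tau_i=1-\frac im+16C_0^2\alpha,\qquad\omega_i=\frac{C_0}{\tau_i},\qquad\epsilon_i=C_0\sqrt{\frac\alpha{\tau_i}}\le\frac14.$$
Start with residuals $r^0=r^1=\dots=r^n=0$ in $\mathbb R^d$. For $i=1,\dots,m$:

1. Set $T_{ij}=Q\big(\sqrt n\,w_{ij}+\omega_i\langle v_i,r^j\rangle\big)$ for $1\le j\le n$.
2. Set $\lambda_i=\lambda+\epsilon_i\operatorname{sign}\langle v_i,r^0\rangle$, $s_i=\lambda_i/\sqrt{np_q}$ and $u_i=s_it_i$, with $\operatorname{sign}0=0$.
3. Add $(|w_i|-|u_i|)v_i$ to $r^0$, and add $\sqrt n(w_{ij}-u_{ij})v_i$ to $r^j$ for each $j\ge1$.

This takes $O(mnd)$ operations. The **scale-only variant** uses $\omega_i=0$ and $\lambda=(\rho_q/2+N(\rho_q))/(1-1/\pi)$. In all cases $\lambda\in(1/2,1)$.

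### 7.2 Theorem Statement

**Theorem 3 (Sharpness).** There are absolute constants $\alpha_0,C>0$ such that the following holds under (A1)–(A3), for $\alpha<\alpha_0$ and every $\gamma$. W.h.p. over the weights and $x$, the resulting plain block satisfies
$$\cos(y,f)\ge\sqrt{\Lambda_q-C\alpha\log(1/\alpha)},$$
and $T$ differs from $T^0$ in at most $C\sqrt\alpha\,mn$ entries. The scale-only variant has $T=T^0$ and satisfies the same bound with $\Lambda_q^{\rm fix}$.

### 7.3 Proof Sketch

The residuals record the constant and linear parts of the error. The feedback keeps their squared norms below about $\tau_id$, which ends at $O(\alpha d)$. It costs row $i$ only $O(\epsilon_i^2)$ in its nonlinear part, and these costs average to $O(\alpha\log(1/\alpha))$. Appendix B gives the complete proof.

Appendix B also shows that at the common shape $m=4d$, a plain binary block reaches $\cos^2\ge0.72$. By Theorem 2, it beats every sign-preserving plain binary block.

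## 8 Discussion

### 8.1 The Roles of Signs and of ReLU

Dong Lei (2026) shows that random sign flips are more damaging than magnitude changes. Chosen flips behave differently. For small $\alpha$, an $O(\sqrt\alpha)$ fraction of them, with adjusted scales, lowers the relative squared error after RMSNorm from $0.349$ to nearly $0.121$.

The near-transparency of ReLU is also specific to rounding. With $U=\operatorname{diag}(s)T$, Appendix B gives $\|W_2(W_1-U)\|_F^2=O(\alpha)\|W_2W_1\|_F^2$. Without ReLU, the error would therefore vanish as $\alpha\to0$. The whole irreducible error $1-\Lambda_q$ lies in the third term of (2).

### 8.2 Limitations

1. **Fixed output layer.** As in Dong Lei (2026), only $W_1$ is replaced.
2. **Fixed aspect ratio.** For plain blocks, the ceilings are shown to be sharp as $\alpha\to0$. We do not determine the optimum at a given $\alpha$.
3. **Gaussian model.** The results are asymptotic and assume Gaussian weights and isotropic inputs. All decimals are evaluations of formulas; we report no experiments.

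## 9 Conclusion

### 9.1 Summary

For the Gaussian ReLU + RMSNorm block, the binary alignment $0.681$ can be raised to $0.883$ and no further. The ternary alignment $0.827$ can be raised to $0.928$ and no further. Almost all of the gain requires leaving the rounded pattern.

### 9.2 Open Problems

| # | Problem |
|---|---|
| O1 | Find the optimum over plain blocks at fixed $\alpha$. |
| O2 | Decide whether $\Lambda_q$ remains the ceiling when $W_2$ is retrained. |
| O3 | Extend Proposition 1 to smooth and gated activations. |

## Appendix A: Complete Proof of Proposition 1

**Step A1: Decomposition.** Let $\pi_i=\Pr[Z>b_i]$, and order $J$ by decreasing $|\ell_i|$. Let $H$ be the shortest initial segment with $\sum_{i\in H}\pi_i\ge n^{0.1}$, and put $\theta=\min_{i\in H}|\ell_i|$. If there is no such segment, put $H=J$ and $\theta=0$.

In either case, $\sum_{i\in H}\pi_i\le n^{0.1}+1$ and $|\ell_i|\le\theta$ outside $H$. By Markov's inequality, the set $S(x)$ of active neurons in $H$ has at most $n^{0.2}$ elements w.h.p.

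Put $k=\lceil n^{0.3}\rceil$. Let $F_0$ be spanned by the top $k$ left singular vectors of $B$, and let $\mu$ be the $k$-th singular value. Let $R_1$ be the sum over $J\setminus H$ in (5) minus its mean, and absorb that mean into $f_0$. Then $R_1$ is $K_1$-Lipschitz with $K_1=CL\theta$. The function $R=R_1+P_{F_0}^\perp Bx$ has mean zero and is $K$-Lipschitz with $K=K_1+\mu$.

By construction, $f-R$ lies in the subspace
$$F=F_0+\mathbb Rf_0+\operatorname{span}\{v_i:i\in S(x)\}.$$
Consequently,
$$\langle\chi,f\rangle=\langle P_F\chi,f\rangle+\langle\chi,R\rangle-\langle P_F\chi,P_FR\rangle.$$

**Step A2: Bounding the inner product.** There are $e^{o(k)}$ sets of size at most $n^{0.2}$, and each gives $\dim F\le2k$. Fact 2 and a union bound give, w.h.p.,
$$|P_F\chi|\le3L\sqrt k,\qquad|P_FR|\le3K\sqrt k.$$
By (4) and the hypothesis on $B$, we have $|\mathbb E\langle\chi,R\rangle|\le m\theta L/\sqrt n\le CK\sqrt n$. The variance is at most $4dL^2K^2$. Hence w.h.p.
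$$|\langle\chi,f\rangle|\le3L\sqrt k\,|f|+n^{0.51}K.$$
It remains to prove that $|f|\ge n^{0.03}K$ w.h.p.

**Step A3: W.h.p. $|f|\ge n^{0.04}\theta$.** We may assume $\theta>0$. Put $h=\log^{-3}n$. From five independent standard Gaussian vectors, form the four standard Gaussian points
$$x_{ab}=\sqrt{1-2h^2}\,x^0+hz_a+hz_b',\qquad a,b\in\{0,1\}.$$
Write $\Box f=f(x_{11})-f(x_{10})-f(x_{01})+f(x_{00})$. Affine terms cancel, so
$$\Box f=W_2e,\qquad e_i=\ell_i\,\Box\sigma(g_i\cdot x-b_i)\ \ (i\in J),\qquad e_i=0\ \ (i\notin J).$$

*The vector $e$ is sparse.* We have $e_i=0$ unless the four pre-activations straddle zero. Given the $z$'s, this confines $g_i\cdot x^0$ to an interval of expected length $O(h)$. By Markov's inequality, $e$ has at most $n/\log^2n$ nonzero entries w.h.p.

*The vector $e$ is large.* For $i\in H$, consider the event
$$g_i\cdot z_1,\ g_i\cdot z_1'\in[1,2],\qquad g_i\cdot z_0,\ g_i\cdot z_0'\le-3,\qquad\sqrt{1-2h^2}\,g_i\cdot x^0\in[b_i,b_i+h].$$
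On this event, only the corner $x_{11}$ is active, and $|e_i|\ge2h\theta$. Since $0\le b_i\le\log n$, its probability is at least $che^{-b_i^2/2}\ge ch\pi_i$.

The number $Y$ of these events that occur has $\mathbb EY\ge chn^{0.1}$. Fact 3 gives $\operatorname{Var}Y\le L^2\mathbb EY$, so $Y\ge\mathbb EY/2$ w.h.p. By (G2), w.h.p.
$$|\Box f|\ge c\,\theta h^{3/2}n^{0.05}>4n^{0.04}\theta.$$

*Return to one point.* Let $\Omega=\{|f|\le n^{0.04}\theta\}$. Two applications of Cauchy–Schwarz, followed by Jensen's inequality in $x^0$, give the box inequality
$$\Pr[x\in\Omega]^4\le\Pr[\text{all four }x_{ab}\in\Omega].$$
The event on the right forces $|\Box f|\le4n^{0.04}\theta$, so its probability is $o(1)$.

**Step A4: A large linear part.** If $\mu\le12K_1$, then $K\le CL\theta$, and Step A3 finishes the proof. Suppose $\mu>12K_1$.

For a fixed set $S$ of size at most $n^{0.2}$, let $F_S=F_0\cap\{v_i:i\in S\}^\perp$. This space has dimension $(1-o(1))k$. The Gaussian vector $P_{F_S}(f_0+Bx)$ has covariance at least $\mu^2I$ on it. By Anderson's inequality and the chi-square lower tail, its norm is at least $\mu\sqrt k/2$, except with probability $e^{-ck}$.

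A union bound makes this hold for all $S$, and so for $S(x)$. Fact 2 gives $|P_{F_0}R_1|\le3K_1\sqrt k$ w.h.p. Projecting $f$ onto $F_{S(x)}$ now yields
$$|f|\ge\sqrt k\,(\mu/2-3K_1)\ge\mu\sqrt k/4\ge n^{0.03}K.\qquad∎$$

## Appendix B: Complete Proof of Theorem 3

Let $\mathbb E_i$ denote expectation given the first $i-1$ rows of $W_1$ and the first $i-1$ columns of $W_2$. Write $r_i^j$ for a residual after step $i$, and $z_{ij}=\sqrt n\,w_{ij}$. Constants $c,C$ are absolute, while $C'$ may depend on the limiting aspect ratios.

The function $\bar Q(t)=\mathbb EQ(Z+t)$ is odd, increasing and 1-Lipschitz, and $\bar Q'(0)>0$. We have $\mathbb EQ(Z+t)^2\ge p_q$ for every $t$, and $1/4\le\lambda_i\le5/4$.

### B.1 Residuals

**Step B1: The residuals stay small.** Each update has the form $r\mapsto r+ev_i$. The fourth moment of $e$, given the past and $v_i$, is at most $C$. Put $a=\langle v_i,r\rangle$, which is conditionally $N(0,|r|^2/m)$. The squared norm changes by $2ae+|v_i|^2e^2$, and $\mathbb E_i[|v_i|^2e^2]\le C\alpha$.

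We claim that $\mathbb E_i[ae]\le0$ always, and that $\mathbb E_i[ae]\le-cC_0\alpha$ when $|r|^2\ge\tau_id$.

For $j\ge1$, averaging over $z_{ij}$ gives
$$\mathbb E_i[ae]=-p_q^{-1/2}\,\mathbb E_i[\lambda_ia\bar Q(\omega_ia)]\le-\tfrac14\mathbb E_i[a\bar Q(\omega_ia)].$$
The last expectation is nonnegative and increases with $|r|$. At $|r|^2=\tau_id$, it equals
$$\omega_i^{-1}\mathbb E[\epsilon_iZ\bar Q(\epsilon_iZ)]\ge c\epsilon_i^2/\omega_i=cC_0\alpha.$$

For $j=0$, put $\nu_i=|t_i|/\sqrt{np_q}$, so that $e=|w_i|-\lambda_i\nu_i$. The symmetry $(v_i,w_i)\mapsto(-v_i,-w_i)$ preserves $\nu_i$ and $|w_i|$, and it reverses $a$. Hence $\mathbb E_i[ae]=-\epsilon_i\mathbb E_i[|a|\nu_i]$. Since $\nu_i\ge|t_i|^2/n$, its mean given the past and $v_i$ is at least $p_q$. Thus $\mathbb E_i[ae]\le-c\epsilon_i|r|/\sqrt m$, which proves the claim.

Now fix $C_0$ large. Then $X_i=|r_i|^2-\tau_id$ has nonpositive drift whenever $X_{i-1}\ge0$. Since $\mathbb E|r_i|^2\le Cd$, its increments have bounded second moments. The inequality $(X+\Delta)_+^2\le X_+^2+2X_+\Delta+\Delta^2$ yields
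$$\mathbb E\big(|r_i^j|^2-\tau_id\big)_+^2\le Cm\qquad\text{for all }i,j.\tag{7}$$

**Step B2: The feedback creates no coherence.** Fix distinct $j,j'\ge1$, and put $\Pi_i=\langle r_i^j,r_i^{j'}\rangle$. With primes referring to $j'$, its increment is $ae'+a'e+|v_i|^2ee'$. Its drift is
$$\mathbb E_i\Big[-\frac{\lambda_i}{\sqrt{p_q}}\big(a\bar Q(\omega_ia')+a'\bar Q(\omega_ia)\big)+\frac{|v_i|^2\lambda_i^2}{p_q}\bar Q(\omega_ia)\bar Q(\omega_ia')\Big].$$
By the symmetry $v_i\mapsto-v_i$, we may replace $\lambda_i$ and $\lambda_i^2$ by their even parts, which are constants. Replacing $|v_i|^2$ by $\alpha$ costs $O(n^{-1/2})$.

For odd Lipschitz functions $\phi,\tilde\phi$, Gaussian interpolation gives
$$|\mathbb E_i\phi(a)\tilde\phi(a')|\le\operatorname{Lip}(\phi)\operatorname{Lip}(\tilde\phi)\,|\Pi_{i-1}|/m.$$
So the drift is at most $C'(|\Pi_{i-1}|/m+n^{-1/2})$ in absolute value. The martingale part has $L^2$ norm at most $C'\sqrt n$. Gronwall's inequality gives $\|\Pi_i\|_{L^2}\le C'\sqrt n$.

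Likewise, $|\mathbb E_iT_{ij}T_{ij'}|\le C'|\Pi_{i-1}|/m$. Hence $\|\sum_iT_{ij}T_{ij'}\|_{L^2}\le C'\sqrt n$, and $\mathbb E\|T^\top T\|_F^2\le C'n^3$. For $U=\operatorname{diag}(s)T$, we conclude that
$$\|UU^\top\|_F^2=O_P(n),\qquad\|U\|=O_P(n^{1/4}).\tag{8}$$

### B.2 The Nonlinear Error

**Step B3: Individual rows.** Put $\varrho_i=\cos(w_i,t_i)$, and define
$$D_i=N(1)(1+|u_i|^2)-2|u_i|N(\varrho_i),\qquad D(\lambda)=N(1)(1+\lambda^2)-2\lambda N(\rho_q).$$
The functions $\mathbb EQ(Z+t)^2$ and $\mathbb E[ZQ(Z+t)]$ are even in $t$ and have bounded second derivatives. They therefore differ from their values at zero by at most $Ct^2$.

The pair $(\nu_i,\varrho_i)$ is a bounded function of the row averages of $T_{ij}^2$, $z_{ij}T_{ij}$ and $z_{ij}^2$. This function is smooth near $(p_q,\rho_q\sqrt{p_q},1)$. Given the past and $v_i$, the terms of each average are independent. Therefore
$$\mathbb E_i\big[|\nu_i-1|+|\varrho_i-\rho_q|\big]\le\frac{C\omega_i^2}{mn}\sum_{j=1}^n|r_{i-1}^j|^2+\frac C{\sqrt n}.$$
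By (7), the right side is at most $C\epsilon_i^2$ plus a term that tends to zero in $L^1$, uniformly in $i$.

We also have $D_i\le D(\lambda_i)+C(|\nu_i-1|+|\varrho_i-\rho_q|)$ and $\mathbb E_iD(\lambda_i)\le D(\lambda)+\epsilon_i^2$. The $D_i$ are bounded, so the martingale law of large numbers gives, w.h.p.,
$$\frac1m\sum_iD_i\le D(\lambda)+\frac Cm\sum_i\epsilon_i^2+o(1)\le D(\lambda)+C\alpha\log\frac1\alpha.\tag{9}$$

Since $\Pr[Q(Z+t)\ne Q(Z)]\le C|t|$, the same argument bounds the fraction of changed entries by $\frac Cm\sum_i\epsilon_i+o(1)\le C\sqrt\alpha$.

**Step B4: Cross terms.** By Hoeffding's inequality, w.h.p. $c\le|u_i|\le C$ for all $i$. The nonlinear part of $y-f$ is
$$\sum_iv_i\big(|w_i|\psi_0(\hat w_i\cdot x)-|u_i|\psi_0(\hat u_i\cdot x)\big).$$
The diagonal terms of its squared $L^2$ norm sum to $\frac d{2m}\sum_iD_i+o(n)$. By Fact 1, (G1) and (8), the off-diagonal terms total at most
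$$C'\sqrt{\frac{\log n}n}\Big(\|W_1W_1^\top\|_F^2+\|W_1U^\top\|_F^2+\|UU^\top\|_F^2\Big)=o_P(n).$$

### B.3 Final Assembly

By (2) and Step B4,
$$\frac2d\,\mathbb E_x|y-f|^2=\frac{|r_m^0|^2}{\pi d}+\frac1{2dn}\sum_{j=1}^n|r_m^j|^2+\frac1m\sum_iD_i+o_P(1).\tag{10}$$
The middle term equals $\|W_2(W_1-U)\|_F^2/(2d)$. By (7), the first two terms are at most $C\alpha$ w.h.p. Our choice of $\lambda$ gives $D(\lambda)=1-\Lambda_q$. By (9), the total is at most $1-\Lambda_q+C\alpha\log(1/\alpha)$.

By (8), the function $|y-f|$ has Lipschitz constant $o_P(\sqrt n)$, so it concentrates. Inequality (6) proves the first claim of the theorem.

For the scale-only variant, Step B1 for $r^0$ and Steps B2–B4 still apply. For $j\ge1$, the drift of $|r^j|^2$ is at most $\alpha(1-2\lambda\rho_q+\lambda^2+\epsilon_i^2)$, and its martingale part is $O(\sqrt n)$ in $L^2$. So w.h.p. (10) is at most
$$\tfrac12(1-2\lambda\rho_q+\lambda^2)+D(\lambda)+C\alpha\log\frac1\alpha=1-\Lambda_q^{\rm fix}+C\alpha\log\frac1\alpha.\qquad∎$$

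### B.4 The Shape $m=4d$

Run the algorithm with $q=2$, $\lambda=0.8$, $\omega_i=2$ and $\epsilon_i=0$. For $j\ge1$, put $\zeta=|r^j|^2/d$. The shift $\omega_ia$ has variance $\zeta$, so $\mathbb E_i[z_{ij}T_{ij}]=\rho_2/\sqrt{1+\zeta}$. The drift of $|r^j|^2$ is
$$\frac14\Big(1.64-1.6\,\rho_2\,\frac{1+2\zeta}{\sqrt{1+\zeta}}\Big)+O(n^{-1/2}).$$
For large $n$, this is negative whenever $\zeta\ge0.21$. Thus (7) holds for $j\ge1$ with $0.21$ in place of $\tau_i$.

Convexity of $N$ and the martingale law of large numbers then give $\frac1m\sum_iN(\varrho_i)\ge N(\rho_2/1.1)-o_P(1)$. Also $|r_m^0|^2/d\to0.04$ in probability. Steps B2 and B4 are unchanged. Therefore (10) is asymptotically at most
$$\frac{0.04}\pi+0.105+1.64\,N(1)-1.6\,N(\rho_2/1.1)<0.275.$$
By (6), $\cos^2(y,f)\ge0.72$ w.h.p. ∎
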